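\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pmax}{\overline{p}}
\newcommand{\cl}{\underline{c}}
\newcommand{\ch}{\overline{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lrn}{\mathcal{L}}

\title{Regulation of Algorithmic Collusion with Unknown Costs:\\
Inferring Them Permits Monopoly,\\ Declaring Them Loses One Competitor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which prices strategic sellers can sustain when their algorithms must pass a calibrated-regret audit and the regulator does not know their costs.

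The audit of \citet{HWZ25} infers a plausible cost from the data. We show that in regular symmetric markets with any number of sellers, it admits an equilibrium at the monopoly price whenever that price is plausible. The audit itself enforces the cartel: after a vanishing fraction of the rounds, the sellers cannot return to competition and all still pass.

We then identify an optimal audit. Each seller declares a cost in advance, without verification, and is tested at that cost. A price vector is sustainable under this audit if and only if it is sustainable under \emph{every} sound audit that accommodates honest learners, including audits that read source code.

Finally, we bound the harm that no such audit can prevent. With exchangeable buyer values, symmetric equilibrium markups are at most $n/(n-1)$ times competitive markups. With logit demand and arbitrary qualities and costs, every sustainable price vector leaves buyers at least as well off as full competition with one seller removed. This bound is tight for every $n$. For nearly homogeneous goods, the price is the second-lowest cost if costs are known and the third-lowest if they are declared, and it can be the monopoly price if they are inferred.
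\end{abstract}

\section{Introduction}

Pricing algorithms can reach supra-competitive prices without the communication on which antitrust liability usually depends \citep{CCDP20}. \citet{Har18} therefore proposes a per se rule, which would prohibit some algorithms without a case-by-case economic inquiry. \citet{HLZ24} give such a rule: a seller must demonstrate from her data that her \emph{calibrated regret} is low. If all sellers do so at their true costs, their prices form an approximate correlated equilibrium.

Regulators rarely know true costs, so the audit passes a seller whose regret is low at \emph{some} cost in a given range. \citet{HWZ25} refine the test and show by simulation that Q-learners can post high prices which look competitive at an inflated cost. They recommend narrowing the range by a rule-of-reason investigation.

This leaves open what the per se rule achieves on its own. Sellers who know the rule will choose their algorithms in response to it. The ability to imitate a high cost does not settle what they will do, because each seller could imitate a slightly lower cost and undercut the rest. This paper studies the equilibria of that choice. How high can prices be under the existing audit? Which audit is best? How much does the best audit lose by not knowing costs?

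\subsection{Our Contributions}

Sellers may deploy arbitrary history-dependent algorithms, provided that these pass the audit whatever their rivals do. A price vector is \emph{sustainable} if it is the long-run outcome of an equilibrium in such algorithms.

\subsubsection{Inferred Costs: Monopoly}
Under the audit of \citet{HWZ25}, the most profitable plausible common price is sustainable (Theorem~\ref{thm:cartel}). The usual threat of reverting to competition is unavailable, since a seller who has imitated a high cost for long enough would fail by reverting. The sellers use this constraint to their advantage. They begin by deliberately accumulating regret at low costs, in a way that no later play can cancel. Each seller thereby raises a floor on the cost she can claim. The floors rise together, so anyone who stops early can be matched. Once the floors reach the cartel level, the sellers run ordinary no-regret learners, and the fine deters price cuts.

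\subsubsection{Declared Costs: An Optimal Audit}
\citet{HLZ24} and \citet{HWZ25} note in footnotes that third-party algorithms could log the costs with which they are configured. We analyze the version of this idea in which sellers may lie freely. The resulting \emph{declared-cost audit} reduces the game between algorithms to a one-shot game between declarations. Its set of sustainable price vectors is contained in that of every other admissible audit (Theorem~\ref{thm:optimal}).

\subsubsection{Per Se Rule versus Rule of Reason}
The prices that survive the optimal audit measure what a cost investigation is worth. For exchangeable values, with any correlation allowed by our regularity condition, symmetric markups exceed competitive markups by a factor of at most $n/(n-1)$ (Theorem~\ref{thm:sym}). For arbitrary logit markets, ignorance of costs hurts buyers no more than the exit of one seller (Theorem~\ref{thm:bk}). In some markets it hurts them that much under every admissible audit (Theorem~\ref{thm:tight}). Table~\ref{tab} shows the resulting separation.

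\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|}
\hline
\textbf{Regulation} & \textbf{Limiting price paid by buyers}\\ \hline
audit at the true costs & $c_2$\\ \hline
audit at declared costs & $c_3$ at every sustainable price vector\\ \hline
any admissible audit & $c_3$ is sustainable\\ \hline
audit at inferred costs & the monopoly price $1$ is sustainable\\ \hline
\end{tabular}
\caption{Nearly homogeneous logit goods of value $1$, with costs $c_1<c_2<c_3\le\cdots<1$.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Regulation of Algorithmic Collusion}
The closest works are \citet{HLZ24} and \citet{HWZ25}, whose inference of costs builds on \citet{NST15}; see \citet{Hart26} for a survey. They identify cost inflation as a loophole but do not analyze the equilibria of the audited game. \citet{CO23} propose enforcing no-regret properties with a wrapper. \citet{Xu26} study coupled bids that single-seller audits miss; our sellers randomize independently. \citet{McC97} shows, by a different mechanism, that antitrust law can help a cartel.

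\paragraph{Exploitation of a No-regret Learner}
A no-regret learner can be made to act as a Stackelberg follower \citep{DSS19}, which can raise prices \citep{ACKRZ24}. The manipulator in those works need not pass an audit. \citet{NZ26} show that no-swap-regret learners with true costs converge to competitive prices in a symmetric logit duopoly. Our Lemma~\ref{lem:static} is a version of the classical uniqueness argument of \citet{MR90}.

\paragraph{Delegation and Commitment}
The one-shot game between declarations is the strategic delegation game of \citet{FJ87} and \citet{Skl87}. It also describes vertical separation \citep{BV88}. \citet{KN22} study such games between users who misreport parameters to fixed learning agents. It is known that delegation softens price competition. We add that this game characterizes what audits can achieve against arbitrary algorithms, and we prove the bounds of Section~\ref{sec:value}, which to our knowledge are new. Our logit calculations use the aggregative approach of \citet{NS18}. Measuring information in competitors follows \citet{BK96}. Our cartel uses the ideas of gradual irreversible commitment \citep{MM00,Gal01} and deterrence by price matching \citep{Bha89}.

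\subsection{Limitations}

First, demand and costs are stationary, costs are declared only once, and logs are truthful.

Second, equilibria are Nash equilibria between algorithms, up to vanishing error. We exclude threats that would make the threatening seller fail the audit, but we do not require subgame perfection.

Third, the quantitative results are less general than the optimality theorem. The cartel uses symmetric demand and a common threshold. The $n/(n-1)$ bound concerns symmetric equilibria. The one-competitor bound is for logit demand, and with randomized declarations we prove it only up to an additive term equal to the logit scale.

\section{Preliminaries}

There are $n\ge2$ sellers and $T$ rounds. Seller $i$ has cost $c_i\in C=[\cl,\ch]$, where $0\le\cl<\ch<\pmax$. In each round a buyer draws values $v$ from a fixed distribution with a density. He buys the good maximizing $v_i-p_i$ if this is nonnegative. Let $x_i(p)$ be the probability that he buys good $i$, and let $S(p)=\E\max\{0,\max_i(v_i-p_i)\}$ be his surplus. The profit of seller $i$ at cost $e$ and her \emph{margin} are
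\[
u_i(p;e)=(p_i-e)x_i(p),\qquad m_i(p)=\frac{x_i(p)}{-\partial_ix_i(p)}.
\]
We write $\one$ for an all-ones vector of the appropriate length.

\begin{definition}\label{def:reg}
The market is \emph{regular} if on $[0,\pmax]^n$ each $x_i$ is positive and twice continuously differentiable with $\partial_ix_i<0$, and
\begin{enumerate}
\item[(a)] $m_i(p')\le m_i(p)$ whenever $p_i'-p_i\ge\max\{0,\max_j(p_j'-p_j)\}$;
\item[(b)] $m_i(\pmax\one)<\pmax-\ch$.
\end{enumerate}
\end{definition}

Condition (a) says that the seller whose price rises most faces more price-sensitive demand. In particular, $m_i$ is nonincreasing in $p_i$ and nondecreasing in $p_{-i}$. Condition (b) says that the top price is too high at every allowed cost. All markets in this paper are regular.

\begin{example}[Logit]
Given qualities $a_i$ and a scale $\sigma>0$, let
\[
h_i=e^{(a_i-p_i)/\sigma},\qquad H=1+\sum_jh_j,\qquad x_i=h_i/H .
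\]
Then $m_i=\sigma/(1-x_i)$ and $S=\sigma\log H$. Condition (a) holds because the share of the seller whose price rises most cannot increase. We always take $\pmax\ge\max_ia_i$ and $\pmax>\ch+2\sigma$, which gives (b). Values are exchangeable when the qualities are equal.
\end{example}

Sellers post prices on the grid $\{\pmax/k,2\pmax/k,\dots,\pmax\}$. The \emph{calibrated regret} of seller $i$ at cost $e$ is
\[
R_i(e)=\max_{\phi}\frac1T\sum_{t=1}^T\bigl[u_i(\phi(p_i^t),p_{-i}^t;e)-u_i(p^t;e)\bigr],
\]
where $\phi$ ranges over maps from the grid to itself. The next lemma says that low regret determines prices. Proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:static}
For each $d\in C^n$, the equations $p_i=d_i+m_i(p)$ have a unique solution $p^*(d)$. It is the only correlated equilibrium of the stage game on $[0,\pmax]^n$ with costs $d$. Moreover:
\begin{enumerate}
\item The map $p^*$ is injective, nondecreasing and $1$-Lipschitz in the sup norm.
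\item For each $\varepsilon>0$ there are $r>0$ and $k_0$ such that, for all $T$, all $k\ge k_0$ and all $d\in C^n$, if $R_i(d_i)\le r$ for every $i$, then $\frac1T\sum_t\|p^t-p^*(d)\|_\infty\le\varepsilon$.
\end{enumerate}
\end{lemma}

The \emph{competitive} prices are $p^*(c)$.

\section{A Framework of Audited Competition}

Sellers know the market, including all costs, and observe past prices. An \emph{algorithm} may send the regulator a message before the first round; messages are simultaneous. In round $t$ it chooses a distribution $\pi_i^t$, from which $p_i^t$ is drawn with fresh randomness. Different sellers randomize independently. The seller's \emph{transcript} is $\{\pi_i^t,p_i^t,x_i(p^t)\}_{t\le T}$.

We fix the market and let $T\to\infty$, with $k\to\infty$. The abbreviation w.h.p.\ means with probability $1-o(1)$, uniformly over all unspecified algorithms and cost parameters.

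\paragraph{Audits}
An \emph{audit} passes or fails each seller. It may use all transcripts, all messages, the demand functions and the algorithms' code.

\begin{definition}
An audit is \emph{admissible} if it has both of the following properties.
\begin{description}
\item[Soundness.] For each $\varepsilon>0$, w.h.p.\ every passing seller has $\min_{e\in C}R_i(e)\le\varepsilon$.
\item[Completeness.] For each $i$ and $e\in C$, some algorithm of seller $i$ w.h.p.\ passes and has $R_i(e)=o(1)$. We call it \emph{honest at $e$}.
\end{description}
\end{definition}

Completeness expresses the regulator's ignorance: she must leave a lawful way to compete at every cost in the range.

The test of \citet{HWZ25}, restated in Appendix~\ref{app:sharp}, minimizes an estimate of regret over an interval $C'$ of costs. It adds an error margin for confidence $1-\alpha$ and compares the sum with a threshold $\rho$ (their $2r$). The \emph{inferred-cost audit} is their test with $C'=C$. In the \emph{declared-cost audit}, seller $i$ first sends a message $d_i\in C$, and her test uses $C'=\{d_i\}$.

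Put $L=\log(2k^2/\alpha)$. We consider a strict test with ample data:
\begin{equation}\label{eq:params}
\rho\to0,\qquad L/\log k\to\infty,\qquad k^4L=o(\rho^6T).
\end{equation}
For example, take $k=1/\rho=\lceil T^{1/20}\rceil$ and $\alpha=e^{-\log^2T}$. A seller \emph{explores} if she always puts probability at least $\rho^2/k$ on every price.

\begin{lemma}[Sharp threshold]\label{lem:sharp}
There are $\eta=\eta_T\to0$ with $\rho=o(\eta)$, and exploring algorithms $\Lrn_e$ for $e\in C$, such that under either audit the following hold w.h.p.
\begin{enumerate}
\item If seller $i$ passes, then $\min_{e\in C'}R_i(e)\le(1+\eta)\rho$.
\item If she explores and $\min_{e\in C'}R_i(e)\le(1-\eta)\rho$, then she passes.
\item If she runs $\Lrn_e$ from a stopping time onward, her total (unaveraged) calibrated regret at $e$ over those rounds is at most $\eta\rho T/2$.
\end{enumerate}
In particular, both audits are admissible.
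\end{lemma}

\paragraph{Equilibrium}
A seller's payoff is her average profit at her true cost, less a fixed fine $F\ge2\pmax$ if she fails. An algorithm is \emph{compliant} if it passes w.h.p., whatever algorithms the rivals use. This models a per se rule under which only algorithms that will pass may be deployed.

\begin{definition}
An \emph{equilibrium} is a sequence, indexed by $T$, of profiles of compliant algorithms such that no seller gains more than $o(1)$ in expectation by switching to any other algorithm, compliant or not. Its \emph{outcome} is the weak limit, when it exists, of the law of the price vector in a uniformly random round. A price vector is \emph{sustainable} if the point mass on it is the outcome of an equilibrium.
\end{definition}

\begin{definition}
In the \emph{cost game}, each seller $i$ chooses $d_i\in C$ once and receives $U_i(d)=u_i(p^*(d);c_i)$.
\end{definition}

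\section{The Inferred-Cost Audit Sustains Monopoly}

Suppose values are exchangeable, so demand is symmetric. Then $p^*(e\one)=P(e)\one$ for a continuous increasing function $P$, whose values are the \emph{plausible common prices}. Let $D(q)=x_i(q\one)$ and $c_{\min}=\min_ic_i$, and choose
\[
d^\dagger\in\operatorname*{argmax}_{e\in C}\ (P(e)-c_{\min})\,D(P(e)),\qquad p^\dagger=P(d^\dagger).
\]
With equal costs, $p^\dagger$ is the most profitable plausible common price. It can therefore be taken to be the monopoly price whenever that price is plausible.

\begin{theorem}\label{thm:cartel}
Suppose values are exchangeable, and either costs are equal or demand is logit. The inferred-cost audit has an equilibrium with the following properties.
\begin{enumerate}
\item (Monopoly) It sustains a price vector whose coordinates are all at least $p^\dagger$. With equal costs, this vector is $p^\dagger\one$.
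\item (Lock-in) There is a round $t^*=O(\rho T)$ such that, if the sellers follow the equilibrium through round $t^*$ and then all switch to arbitrary algorithms, w.h.p.\ either some seller fails or all prices are at least $p^\dagger-o(1)$ in all but $o(T)$ rounds.
\end{enumerate}
\end{theorem}

We describe the algorithm for equal costs. A round in which everyone posts $\pmax$ generates regret
\[
M(e)=\max_{q\in[0,\pmax]}u_i(q,\pmax\one;e)-u_i(\pmax\one;e)
\]
at cost $e$. This function is positive and decreasing. After $t$ such rounds, the lowest cost a seller can safely claim is the \emph{floor}
\begin{equation}\label{eq:floor}
\ell(t)=\min\{e\in C:\ tM(e)\le(1-2\eta)\rho T\}.
\end{equation}
The sellers post $\pmax$, apart from exploration, until the floor is about to pass $d^\dagger$. They then run $\Lrn_{d^\dagger}$. If anyone is seen to stop early, at time $t$, they run $\Lrn_{\ell(t)}$ instead.

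Calibrated regret can normally be cancelled by reusing a price in different circumstances. The price $\pmax$ prevents this, because it is too high against all rival prices. A deviator is thus bound by essentially the same floor as her rivals, and can never be the cheapest seller by more than $o(1)$.

\section{The Declared-Cost Audit Is Optimal}

The cartel needs each seller's apparent cost to depend on what her rivals have done. A declaration removes this dependence. The next theorem holds in every regular market, with no symmetry assumption.

\begin{theorem}\label{thm:optimal}
The equilibrium outcomes of the declared-cost audit are exactly the laws of $p^*(d)$ with $d$ drawn from a mixed Nash equilibrium of the cost game. For a price vector $p$, the following are equivalent:
\begin{enumerate}
\item $p$ is sustainable under the declared-cost audit;
\item $p=p^*(d)$ for a pure Nash equilibrium $d$ of the cost game;
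\item $p$ is sustainable under every admissible audit.
\end{enumerate}
\end{theorem}

We call these price vectors \emph{unpreventable}. Pooling transcripts or inspecting code cannot eliminate any of them.

\section{On the Value of Knowing Costs}\label{sec:value}

We now compare unpreventable prices with competitive prices. A seller who lowers her declaration attracts buyers, but her rivals' algorithms respond with price cuts of their own. The question is how strong that response can be. At a symmetric point, exchangeability implies that rivals match at most a $1/n$ fraction of a small price cut.

\begin{theorem}\label{thm:sym}
Suppose values are exchangeable and every seller has cost $c$. Let $p^N$ be the competitive price. If $p\one$ is unpreventable, then
\[
p-c\le\frac{n}{n-1}\,(p^N-c).
\]
\end{theorem}

No constant factor is possible in asymmetric markets, where a dominant seller may match a small seller's cuts almost fully. In logit markets, however, the responses of all rivals together blunt a price cut little more than deleting the largest rival would. Let $S^-$ be the smallest competitive surplus among the $n$ markets obtained by removing one seller, all evaluated at true costs.

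\begin{theorem}[Unknown costs lose at most one competitor]\label{thm:bk}
Consider a logit market with arbitrary qualities, costs and cost range.
\begin{enumerate}
\item Under the declared-cost audit, sustainable price vectors exist, and each satisfies $S(p)\ge S^-$.
\item In every equilibrium outcome of that audit, including those with randomized declarations, $S(p)\ge S^--\sigma$ almost surely.
\item If qualities and costs are equal and $n\ge3$, then in every such outcome all prices are almost surely at most $p^N+\sigma/(n-2)$.
\end{enumerate}
\end{theorem}

None of these bounds depends on the width of the cost range. The first is tight.

\begin{theorem}\label{thm:tight}
Consider logit demand with $a_i=1$, $C=[0,1]$, $\pmax=2$, and fixed costs $0\le c_1<c_2\le\dots\le c_n<1$. If $n=2$, put $c_3=1$. As $\sigma\to0$:
\begin{enumerate}
\item the competitive surplus tends to $1-c_2$;
\item $S^-$ and the surplus of every unpreventable price vector tend to $1-c_3$;
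\item the inferred-cost audit sustains price vectors whose surplus tends to $0$.
\end{enumerate}
\end{theorem}

In a duopoly, then, any fixed cost difference makes near-monopoly pricing unpreventable once the goods are close enough substitutes. The less efficient seller would earn almost nothing by competing, and prefers a small share of a high price.

An audit can also destroy the competitive equilibrium. Without regulation, always posting competitive prices (rounded to the grid) is an equilibrium. An audit obliges rivals to follow a price increase.

\begin{proposition}\label{prop:backfire}
In a logit market with $c_i=\cl$ for all $i$, there is $\varepsilon>0$ such that in every equilibrium of every admissible audit, each seller earns at least her competitive profit plus $\varepsilon-o(1)$.
\end{proposition}

\section{Conclusion}

When sellers respond strategically to an audit, it matters when the audited cost is fixed. A cost inferred after the fact lets sellers build a cartel that the regulator then enforces. An unverified cost declared in advance eliminates every price vector that any admissible audit can eliminate, and in logit markets leaves a loss of at most one competitor. This suggests reserving cost investigations for markets in which the exit of one seller would seriously harm buyers. Open questions include (a) extending the one-competitor bound to independent log-concave values, (b) removing the additive $\sigma$ for randomized declarations, and (c) allowing declarations to be revised when true costs change.

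\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:static}}

The derivative $\partial_iu_i(p;d_i)$ has the sign of $d_i+m_i(p)-p_i$, which is strictly decreasing in $p_i$. So every solution of the equations is a Nash equilibrium.

Let $K(d)$ be the set of distributions on $[0,\pmax]^n$ under which no seller $i$, with cost $d_i$, gains by applying a continuous map to her price. This set is convex and contains all correlated equilibria. It is nonempty because a continuous game on compact sets has a mixed equilibrium.

Take a distribution in $K(d)$. Let $\hat p$ and $\check p$ be the coordinatewise maximum and minimum of its support. Suppose $\hat p_i>d_i+m_i(\hat p)$. By continuity and monotonicity of $m_i$ in $p_{-i}$, there is $\varepsilon>0$ such that $i$'s profit is strictly decreasing on $[\hat p_i-\varepsilon,\hat p_i]$ for all $p_{-i}\le\hat p_{-i}$. Capping her price at $\hat p_i-\varepsilon$ is then strictly profitable, which is impossible. Hence $\hat p_i\le d_i+m_i(\hat p)$, and Definition~\ref{def:reg} forces $\hat p_i<\pmax$. The same argument with a price floor gives $\check p_i\ge d_i+m_i(\check p)$.

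Choose $i$ maximizing $\hat p_i-\check p_i$. By Definition~\ref{def:reg}(a),
\[
\hat p_i\le d_i+m_i(\hat p)\le d_i+m_i(\check p)\le\check p_i .
\]
So every element of $K(d)$ is a point mass on a solution. By convexity there is only one.

For item 1, injectivity follows from $d_i=p_i-m_i(p)$. Let $p=p^*(d)$ and $p'=p^*(d')$, and let $i$ maximize $p_i'-p_i$. If this maximum is positive, (a) gives $p_i'-p_i\le d_i'-d_i$. This proves monotonicity and the Lipschitz bound.

If item 2 failed, there would be counterexamples with $k\to\infty$ and regrets tending to zero. Along a subsequence, the costs converge to some $d$ and the empirical price distributions converge weakly. Rounding a continuous map to the grid changes its payoff by $o(1)$, so the limit lies in $K(d)$. It is therefore the point mass on $p^*(d)$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

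Fix a seller, drop her index, and let $x^t(q)$ be her demand at price $q$ in round $t$. The test is as follows. For $q$ in the support of $\pi^t$, set $\hat x^t(q)=x^t(q)\,1\{p^t=q\}/\pi^t(q)$. For other $q$, use the estimate at the largest supported price below $q$, or $1$ if there is none. Define
\[
\widetilde R_{p,q}(e)=\frac1T\sum_t\pi^t(p)\bigl[(q-e)\hat x^t(q)-(p-e)\hat x^t(p)\bigr],
\qquad \widetilde R(e)=\sum_p\max_q\widetilde R_{p,q}(e)\ge0 .
\]
Let $b_t=\pmax\,(1+1/\min\{\pi^t(p):\pi^t(p)>0\})$, $V=\sum_tb_t^2$ and $\delta=(k/T)\sqrt{2LV}$. The seller passes if and only if $\min_{e\in C'}\widetilde R(e)+\delta\le\rho$.

By \eqref{eq:params}, we can choose $\eta\to0$ so slowly that
\[
\eta^2L/\log k\to\infty,\qquad\rho=o(\eta),\qquad k^2\sqrt{L/T}=o(\eta\rho^3).
\]

Condition on the past, on $\pi^t$ and on the rivals' current prices. The mean $\bar x^t(q)$ of $\hat x^t(q)$ is at least $x^t(q)$, with equality on the support. Define $\overline R$ and $R'$ like $\widetilde R$, using $\bar x^t$ and $x^t$ respectively. The realized regret $R$ is $R'$ with $1\{p^t=p\}$ in place of $\pi^t(p)$. Each maximum in $R'(e)$ is attained at some $q\ge e$. Hence $\overline R\ge R'$, with equality for an exploring seller.

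The sum $N=T(\widetilde R_{p,q}(e)-\overline R_{p,q}(e))$ is a martingale whose increments have the predictable bounds $b_t$. Hoeffding's lemma gives $\E\exp(\lambda N-\lambda^2V/2)\le1$ for all $\lambda$, and so
\[
\Pr[\,|N|\ge s,\ V\le v\,]\le2e^{-s^2/(2v)} .
\]
Take $v=(\rho T/k)^2/(2L)$ and $s=\eta\rho T/(3k)$. The bound becomes $2e^{-\eta^2L/9}$, and $V\le v$ is equivalent to $\delta\le\rho$. The same bound applies to $T(R_{p,q}(e)-R'_{p,q}(e))$, because its increments are at most $2\pmax$ in absolute value and $4\pmax^2T\le v$ for large $T$.

These differences are affine in $e$. A union bound over $p$, $q$ and the two endpoints of $C$ shows that w.h.p.
\[
\sup_C|R-R'|\le\eta\rho/3,\qquad\text{and}\qquad\delta\le\rho\ \Longrightarrow\ \sup_C|\widetilde R-\overline R|\le\eta\rho/3 .
\]
Passing implies $\delta\le\rho$, which gives item 1. An exploring seller has $\delta=O(k^2\rho^{-2}\sqrt{L/T})=o(\eta\rho)$, which gives item 2.

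\citet{BM07} give a full-information algorithm whose distributions have total swap regret $O(k\sqrt{T\log k})$ on every sequence of at most $T$ bounded payoff vectors. Let $\Lrn_e$ run it at cost $e$ and mix each distribution with the uniform one, with weight $\rho^2$ on the latter. Its distributions have total swap regret $O(k\sqrt{T\log k}+\rho^2T)=o(\eta\rho T)$. The bound on $R-R'$, applied to the rounds after the stopping time, gives item 3. \qed

\subsection{The Logit Cost Game}

In this subsection we measure money in units of $\sigma$, so $\sigma=1$. For $x\in(0,1)$ let
\[
Y(x)=\frac{x}{1-x},\qquad G(x)=\log x+Y(x),\qquad w(x)=\frac1{G'(x)}=\frac{x(1-x)^2}{1-x+x^2}.
\]
Let $x_0=1/H$ be the probability of no purchase. At $p^*(d)$ we have $p_j=d_j+1+Y(x_j)$, so
\begin{equation}\label{eq:agg}
G(x_j)=a_j-d_j-1-\log H,\qquad \frac1H+\sum_{j=1}^nx_j=1 .
\end{equation}
At this point define
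\[
\mu_i=p_i-c_i-1=d_i-c_i+Y(x_i),\qquad W_i=x_0+\sum_{j\ne i}w(x_j),\qquad o_i=1-x_i-\max_{j\ne i}x_j,
\]
where $j$ ranges over sellers.

\begin{lemma}\label{lem:logit}\leavevmode
\begin{enumerate}
\item $H$ is strictly decreasing in each $d_j$. If $U_i(d)\ge0$, then raising $d_{-i}$ does not lower $U_i$.
\item $\partial U_i/\partial d_i$ has the sign of $x_i/W_i-\mu_i$. This quantity is positive when $d_i\le c_i$ and is strictly decreasing in $d_i$. The cost game restricted to any product of closed intervals has a pure equilibrium.
\item $1/W_i\le1+1/o_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} The function $G$ is an increasing bijection onto $\mathbb R$. So \eqref{eq:agg} determines $H$ as a smooth function of $d$ with negative partial derivatives. Raising $d_{-i}$ therefore raises both $x_i$ and $p_i$.

\emph{Item 2.} Fix $d_{-i}$ and parametrize $i$'s choice by $s=\log H$, which decreases with $d_i$. Let dots denote derivatives in $s$. By \eqref{eq:agg}, $\dot x_j=-w(x_j)$ for $j\ne i$, and $\dot x_0=-x_0$. Hence $\dot x_i=W_i$. Since $p_i=a_i-s-\log x_i$,
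\[
\dot p_i=-1-\frac{W_i}{x_i},\qquad \dot U_i=W_i\Bigl(\mu_i-\frac{x_i}{W_i}\Bigr).
\]
This gives the sign. As $w(x)<x$, we have $W_i<1-x_i$. So $x_i/W_i>Y(x_i)\ge\mu_i$ when $d_i\le c_i$.

The function $w(x)/(1-x)^2=x/(1-x+x^2)$ is increasing, so $-w'(x)\le2w(x)/(1-x)$. Using $x_i\le1-x_j$,
\[
x_i\dot W_i=-x_ix_0-x_i\sum_{j\ne i}w'(x_j)w(x_j)\le2\sum_{j\ne i}w(x_j)^2\le2W_i^2 .
\]
Therefore
\[
\frac{d}{ds}\Bigl(\mu_i-\frac{x_i}{W_i}\Bigr)=-2-\frac{W_i}{x_i}+\frac{x_i\dot W_i}{W_i^2}<0 .
\]
Thus $U_i$ is strictly quasi-concave in $d_i$. Best responses on a closed interval are unique and continuous, and Brouwer's theorem gives a pure equilibrium.

\emph{Item 3.} Write $o=o_i$ and $b=\max_{j\ne i}x_j$, so that $b+o\le1$. The ratio $w(x)/x=1/(1+Y(x)+Y(x)^2)$ is decreasing and at most $1$.

Suppose $b\le o$. Then $b\le1/2$, so $Y(b)^2\le Y(b)\le2b\le b+o$. Also $Y(b)\le b/o$. Since $W_i\ge(b+o)w(b)/b$,
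\[
\frac1{W_i}\le\frac{1+b/o+b+o}{b+o}=1+\frac1o .
\]

Suppose $b>o$. Then $o<1/2$. Each remaining rival has share at most $o$, so $W_i\ge w(b)+w(o)$. Write
\[
w(x)=(1-x)\,\frac{x(1-x)}{1-x(1-x)} .
\]
Since $o\le b\le1-o$, we have $1-b\ge o$ and $b(1-b)\ge o(1-o)$. Hence $w(b)\ge w(1-o)$, and
\[
\frac1{W_i}\le\frac1{w(o)+w(1-o)}=\frac1o+\frac1{1-o}-1\le\frac1o+1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cartel}}

We write $U_i(e,\ell\one)$ for $i$'s payoff when she chooses $e$ and all her rivals choose $\ell$.

\begin{lemma}\label{lem:floor}
There is $d^\circ\in[d^\dagger,\ch]^n$, equal to $d^\dagger\one$ when costs are equal, such that for every $i$ we have $U_i(d^\circ)>0$ and:
\begin{enumerate}
\item[(i)] $U_i(e,d^\circ_{-i})\le U_i(d^\circ)$ for all $e\in[d^\dagger,\ch]$;
\item[(ii)] $U_i(e,\ell\one)\le U_i(d^\circ)$ for all $\ell\in[\cl,d^\dagger]$ and $e\in[\ell,\ch]$.
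\end{enumerate}
\end{lemma}

\begin{proof}
Let $e\ge\ell$ and $p=p^*(e,\ell\one)$. Suppose $p_j>p_i$ for some rival $j$. Exchanging these two coordinates and using symmetry and Definition~\ref{def:reg}(a) gives $m_j(p)\le m_i(p)$. Then $p_j=\ell+m_j(p)\le p_i$, a contradiction. So $i$ has the highest price. Raising the rivals' prices cannot lower her demand, so $x_i(p)\le D(p_i)$. By monotonicity of $p^*$, we have $p_i=P(e')$ for some $e'\in[\ell,e]$. Thus
\begin{equation}\label{eq:match}
U_i(e,\ell\one)\le\max\{0,U_i(e'\one)\}\quad\text{for some }e'\in[\ell,e].
\end{equation}

With equal costs, $d^\dagger$ maximizes $U_i(e'\one)$. The maximum is positive, as $e'=c_i$ shows. So \eqref{eq:match} gives both (i) and (ii).

With logit demand, let $d^\circ$ be a pure equilibrium on $[d^\dagger,\ch]^n$, from Lemma~\ref{lem:logit}. This gives (i). The choice $\max\{d^\dagger,c_i\}$ earns a positive payoff, so $U_i(d^\circ)>0$. For (ii), we may assume $U_i(e,\ell\one)>0$. If $e\ge d^\dagger$, Lemma~\ref{lem:logit}(1) gives $U_i(e,\ell\one)\le U_i(e,d^\circ_{-i})\le U_i(d^\circ)$. If $e<d^\dagger$, take $e'<d^\dagger$ from \eqref{eq:match}. Since $D$ is nonincreasing,
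\[
U_i(e'\one)=(P(e')-c_{\min})D(P(e'))-(c_i-c_{\min})D(P(e'))\le U_i(d^\dagger\one).
\]
Hence $0<U_i(e,\ell\one)\le U_i(d^\dagger\one)\le U_i(d^\dagger,d^\circ_{-i})\le U_i(d^\circ)$.
\end{proof}

\paragraph{Step 1: The algorithms.}
The function $M$ is continuous. By Definition~\ref{def:reg}(b), it is positive and its maximizers $q$ are below $\pmax$. For $e'<e$ and a maximizer $q$ at $e$,
\[
M(e')\ge M(e)+(e-e')\bigl(x_i(q,\pmax\one)-x_i(\pmax\one)\bigr)>M(e).
\]
So $M$ is strictly decreasing and has a uniformly continuous inverse. Let $B=\rho T$ and $t^*=\lfloor(1-2\eta)B/M(d^\dagger)\rfloor$. The floor \eqref{eq:floor} satisfies $\ell(t)\le d^\dagger$ for $t\le t^*$, and $\ell(t^*)\to d^\dagger$.

In the first phase, seller $j$ posts $\pmax$ with probability $1-\rho^2$ and a uniformly random price otherwise. An \emph{alarm} occurs once some seller has posted a price other than $\pmax$ in more than $\rho^2T$ rounds. The phase ends after round $\tau$, the earlier of $t^*$ and the time of the alarm. Seller $j$ then runs $\Lrn_{e_j}$, where $e_j=\ell(\tau)$ if there was an alarm and $e_j=d_j^\circ$ otherwise.

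Whatever the sellers do, at most $N=n(\rho^2T+1)=o(\eta B)$ of the first $\tau$ rounds have $p^t\ne\pmax\one$.

\paragraph{Step 2: Compliance.}
Total calibrated regret is subadditive over the two phases, and $e_j\ge\ell(\tau)$. By Lemma~\ref{lem:sharp}(3), against any rivals, w.h.p.
\[
TR_j(e_j)\le\tau M(e_j)+2\pmax N+\eta B/2\le(1-\eta)B .
\]
Seller $j$ explores throughout, so she passes by Lemma~\ref{lem:sharp}(2).

\paragraph{Step 3: The floor binds every algorithm.}
Let seller $i$ behave arbitrarily. Fix $e\in C$, and let $q$ be her best grid response to $\pmax\one$ at cost $e$. In a round with $p^t=\pmax\one$, replacing $\pmax$ by $q$ gains $M(e)-o(1)>0$, uniformly in $e$. In particular, $e<q<\pmax$. For any $p_{-i}$,
\[
\frac{x_i(q,p_{-i})}{x_i(\pmax,p_{-i})}=\exp\int_q^{\pmax}\frac{ds}{m_i(s,p_{-i})}
\ \ge\ \frac{x_i(q,\pmax\one)}{x_i(\pmax\one)}\ \ge\ \frac{\pmax-e}{q-e}.
\]
So this replacement loses nothing in any other round, before or after $\tau$. Since $\tau=O(B)$,
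\[
TR_i(e)\ge\tau M(e)-o(B)\quad\text{uniformly in }e .
\]
By Lemma~\ref{lem:sharp}(1), w.h.p.\ a passing seller has a cost $e$ with $TR_i(e)\le(1+\eta)B$. For this cost, $\tau M(e)\le(1+o(1))B$. If $\ell(\tau)>\cl$, then $\tau M(\ell(\tau))=(1-2\eta)B$, so $M(e)\le(1+o(1))M(\ell(\tau))$. Therefore
\begin{equation}\label{eq:bind}
e\ge\ell(\tau)-o(1).
\end{equation}
This also holds trivially if $\ell(\tau)=\cl$.

\paragraph{Step 4: Equilibrium and lock-in.}
Suppose everyone follows the algorithm. A seller's expected number of prices other than $\pmax$ in the first phase is at most $\rho^2t^*=o(\rho^2T)$. By Markov's inequality, w.h.p.\ there is no alarm. By Step 2 and Lemma~\ref{lem:static}, the outcome is $p^*(d^\circ)\ge p^\dagger\one$, and seller $i$ earns $U_i(d^\circ)+o(1)$.

Now let $i$ deviate. If she fails, her payoff is negative. If she passes, then outside an event of probability $o(1)$, she has vanishing regret at a cost $e$ satisfying \eqref{eq:bind}, and each rival $j$ has vanishing regret at $e_j$. By Lemma~\ref{lem:static}, her profit is $U_i(e,e_{-i})+o(1)$. This is at most $U_i(d^\circ)+o(1)$ by uniform continuity and Lemma~\ref{lem:floor}, using (ii) if there was an alarm and (i) otherwise. This proves item 1.

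For item 2, w.h.p.\ $\tau=t^*$. If everyone passes, Step 3 gives each seller vanishing regret at a cost of at least $d^\dagger-o(1)$. Lemma~\ref{lem:static} then gives the bound on prices. \qed

\begin{remark}
Running $\Lrn_{\ell(\tau)}$ may be costly for the rivals. In a logit market with equal costs, they can instead run $\Lrn_e$, where $e\one$ is a symmetric equilibrium of the cost game on $[\ell(\tau),\ch]^n$. One exists because best responses are continuous. The deviator still earns at most $U_i(e\one)\le U_i(d^\dagger\one)$, up to $o(1)$, and the punishment is now an equilibrium of the cost game with floors.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:optimal}}

Take an equilibrium of the declared-cost audit, and let $\beta^T$ be the product law of its declarations. All sellers pass w.h.p. By Lemmas~\ref{lem:sharp} and~\ref{lem:static}, the price vector in a random round is w.h.p.\ within $o(1)$ of $p^*(d)$, and seller $i$ earns $\E_{\beta^T}U_i(d)+o(1)$.

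Suppose she instead declares $e$ and runs $\Lrn_e$. The law of the other declarations is unchanged, and the rivals still pass w.h.p.\ because they are compliant. She therefore earns $\E_{\beta^T}U_i(e,d_{-i})+o(1)$. It follows that every weak limit point $\beta$ of $\beta^T$ is a mixed equilibrium of the cost game. The outcome is the law of $p^*(d)$ under $\beta$.

Conversely, let $\beta$ be a mixed equilibrium. Let each seller declare $d_i\sim\beta_i$ and run $\Lrn_{d_i}$. These algorithms are compliant and give the stated outcome. A deviator's declaration $e$ is independent of $d_{-i}$. W.h.p.\ she either passes and earns $U_i(e,d_{-i})+o(1)$, or fails and earns at most $\pmax-F\le U_i(e,d_{-i})$. So her expected gain is $o(1)$.

It remains to prove the equivalence. If the outcome is a point mass, so is $\beta$, because $p^*$ is injective. Thus 1 implies 2. The declared-cost audit is admissible, so 3 implies 1.

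To see that 2 implies 3, fix an admissible audit and a pure equilibrium $d$. Let each seller $j$ run an algorithm that is honest at $d_j$. These algorithms are compliant, and their outcome is $p^*(d)$. If $i$ deviates, each rival still has vanishing regret at $d_j$ w.h.p. If $i$ fails, she earns at most $\pmax-F\le U_i(d)$. If she passes, soundness gives, w.h.p., a cost $e\in C$ at which her regret vanishes. She then earns $U_i(e,d_{-i})+o(1)\le U_i(d)+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}

We may assume $p>p^N$. By symmetry, the equilibrium that generates $p\one$ is $e\one$ with $e=p-m_1(p\one)$, and monotonicity gives $e>c\ge\cl$. So seller $1$ is able to lower her declaration. All derivatives below are taken at $p\one$.

Let $Z=\max\{0,\max_{j\ge3}(v_j-p_j)\}$. As a function of $(p_1,p_2)$,
\[
1-x_1-x_2=\Pr[v_1-Z\le p_1,\ v_2-Z\le p_2]
\]
is a joint distribution function. Hence $\partial_{12}(x_1+x_2)\le0$. Symmetry gives $\partial_{12}x_1=\partial_{12}x_2$, so $\partial_{12}x_2\le0$. A common price increase cannot raise any seller's demand, so $(n-1)\partial_jx_i\le-\partial_ix_i$ for $j\ne i$. Therefore
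\[
0\le A:=\partial_1m_2=\frac{\partial_1x_2}{-\partial_2x_2}+\frac{x_2\,\partial_{12}x_2}{(\partial_2x_2)^2}\le\frac1{n-1}.
\]

When seller $1$ changes her declaration, her rivals post a common price $q$ satisfying $q=e+m_2(p_1,q\one)$. Definition~\ref{def:reg}(a) gives $\sum_j\partial_jm_2\le0$. By the implicit function theorem, $q$ is locally a function of $p_1$, with
\[
0\le q'=\frac{A}{1+A-\sum_j\partial_jm_2}\le\frac{A}{1+A}\le\frac1n .
\]
Since $p^*$ is continuous, monotone and injective, a slightly lower declaration moves $p_1$ strictly down along this curve. This is not profitable, so
\[
0\le x_1+(p-c)\Bigl(\partial_1x_1+q'\sum_{j\ne1}\partial_jx_1\Bigr)\le x_1+(p-c)\Bigl(1-\frac1n\Bigr)\partial_1x_1 .
\]
Thus $\frac{n-1}{n}(p-c)\le m_1(p\one)\le m_1(p^N\one)=p^N-c$. \qed

\subsection{Proof of Theorem~\ref{thm:bk}}

By Theorem~\ref{thm:optimal}, it suffices to analyze the cost game. Set $\sigma=1$. In each part we relabel the sellers, and stars refer to the competitive equilibrium without seller $1$. By definition, $\log H^*\ge S^-$.

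\paragraph{Item 1.}
A pure equilibrium exists by Lemma~\ref{lem:logit}(2). In any pure equilibrium, $\mu_i\le x_i/W_i$ for every $i$. If $d_i>\cl$, this holds because lowering $d_i$ is unprofitable. If $d_i=\cl$, it holds because $d_i\le c_i$.

Let seller $1$ have the largest share. For $i\ge2$ we have $o_i=1-x_1-x_i$ and $x_i\le x_1\le-\log(1-x_1)$. Lemma~\ref{lem:logit}(3) gives
\[
a_i-c_i-1-\log H=\log x_i+\mu_i\le\log x_i+x_i+\frac{x_i}{1-x_1-x_i}\le G\Bigl(\frac{x_i}{1-x_1}\Bigr).
\]
Suppose $H^*>H$. By \eqref{eq:agg} for the market without seller $1$, we get $x_i^*<x_i/(1-x_1)$ for all $i\ge2$. Also $x_0^*<x_0/(1-x_1)$. Summing these inequalities gives $1<1$. Hence $H\ge H^*$.

\paragraph{Items 2 and 3.}
Take a mixed equilibrium. Let $\hat d_i$ be the largest point in the support of $i$'s strategy, and put $\Delta_i=\hat d_i-c_i$. By continuity, $\hat d_i$ is a best response. If $\hat d_i>\cl$, the derivative of $i$'s expected payoff at $\hat d_i$ is therefore nonnegative. So for some $d_{-i}\le\hat d_{-i}$, the profile $(\hat d_i,d_{-i})$ satisfies $\mu_i\le x_i/W_i$. If $\hat d_i=\cl$, every such profile satisfies it. Call such a profile a \emph{witness} for $i$.

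At a witness, Lemma~\ref{lem:logit}(3) and $Y(x_i)\ge x_i$ give
\begin{equation}\label{eq:infl}
\Delta_i=\mu_i-Y(x_i)\le\frac{x_i}{o_i}=\frac{h_i}{1+\sum_{j\ne i}h_j-\max_{j\ne i}h_j}.
\end{equation}

For item 3, choose $i$ with the largest $\hat d_i$. At her witness, $h_j\ge h_i$ for all $j$. So $\Delta_i\le1/(n-2)$, and Lemma~\ref{lem:static}(1) gives the bound on prices.

For item 2, put $\theta_j=e^{a_j-\hat d_j-1}$ and label the sellers so that $\theta_1\ge\dots\ge\theta_n$. Let $\hat H$ and $\hat x$ be the values at $\hat d$. Every profile $d\le\hat d$ has $H\ge\hat H$. It therefore suffices to show $\log H^*\le\log\hat H+1$.

Define
\[
Y_j(H)=Y\bigl(G^{-1}(\log(\theta_j/H))\bigr),\qquad\text{so that}\qquad \theta_je^{-Y_j(H)}=H\,G^{-1}(\log(\theta_j/H)).
\]
Both quantities are nonincreasing in the index $j$, and $Y_j(H)$ is decreasing in $H$. Since $\hat x_2\le1/2$, we have $Y_j(H)\le1$ whenever $j\ge2$ and $H\ge\hat H$.

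At the witness for $i\ge2$, \eqref{eq:agg} gives $h_j\ge\theta_je^{-Y_j(H)}$ for all $j$, with equality for $j=i$. A sum minus its largest term is nondecreasing in every term. So \eqref{eq:infl} yields
\[
\Delta_i\le\frac{\theta_ie^{-Y_i(H)}}{1+\sum_{j\ne1,i}\theta_je^{-Y_j(H)}} .
\]
Let $\zeta_i=\theta_i/(1+\sum_{j\ne1,i}\theta_j)$. For $i=2$, multiplying the numerator and denominator by $e^{Y_2(H)}$ shows $\Delta_2\le\zeta_2$. For $i\ge3$, the term $j=2$ in the denominator shows $\Delta_i\le1$, and the bounds $Y_j(H)\le1$ show $\Delta_i\le e\zeta_i$. In both cases,
\begin{equation}\label{eq:gap}
\Delta_i-\zeta_i\le1-1/e .
\end{equation}

In the competitive market without seller $1$,
\[
\log\frac{h_i^*}{\theta_i}=\Delta_i-Y(x_i^*),\qquad Y(x_i^*)=\frac{h_i^*}{1+\sum_{j\ne1,i}h_j^*}.
\]
Let $\Lambda=\max\{1,\max_{i\ge2}h_i^*/\theta_i\}$. If $\Lambda>1$ is attained at $i$, then $Y(x_i^*)\ge\zeta_i$. By \eqref{eq:gap}, $\log\Lambda\le1-1/e$ in every case. Finally, $\theta_j=\hat H\hat x_je^{Y(\hat x_j)}$ and $\hat x_1\ge\hat x_2$, so
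\[
H^*\le\Lambda\Bigl(1+\sum_{j\ge2}\theta_j\Bigr)\le\Lambda\,e^{Y(\hat x_2)}(1-\hat x_2)\,\hat H\le\Lambda\,\frac e2\,\hat H .
\]
The last step uses $(1-x)e^{Y(x)}=e^{Y(x)}/(1+Y(x))$ and $Y(\hat x_2)\le1$. Thus $\log(H^*/\hat H)\le2-1/e-\log2<1$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

At any $p^*(d)$ we have $\sigma/(1-x_i)=p_i-d_i\le2$, so
\begin{equation}\label{eq:share}
1-x_i\ge\sigma/2 .
\end{equation}

\paragraph{Item 1.}
At competitive prices, one of sellers $1$ and $2$ has share at most $1/2$, and hence price at most $c_2+2\sigma$. So $S\ge1-c_2-2\sigma$. By \eqref{eq:share},
\[
H\le(2/\sigma)(H-h_1)\le(2n/\sigma)e^{(1-c_2)/\sigma},
\]
which gives the matching upper bound.

\paragraph{Item 2.}
If $n\ge3$, removing a seller leaves two sellers with cost at most $c_3$. As in item 1, $S^-\ge1-c_3-2\sigma$. For $n=2$ this bound is trivial. By Theorem~\ref{thm:bk}, it remains to rule out a sequence of pure equilibria, with $\sigma\to0$, whose surplus tends to some $s>1-c_3$.

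Suppose there is one. By Lemma~\ref{lem:logit}(2), $d_j>c_j$ for every $j$. Hence
\[
z:=1-x_1-x_2\le n\,e^{(1-c_3)/\sigma}/H=e^{-\Omega(1/\sigma)} .
\]
By \eqref{eq:share}, both $x_1$ and $x_2$ lie in $[\sigma/3,1-\sigma/2]$ for small $\sigma$. For $i=1,2$ we get
\[
p_i=1-\sigma\log(x_iH)\to1-s<1 .
\]
So $d_1$ and $d_2$ are interior to $C$, and the first-order conditions hold:
\[
\frac{p_i-c_i}{\sigma}-1=\frac{x_i}{W_i}\qquad(i=1,2).
\]
The function $w$ is Lipschitz. Therefore $W_1=w(1-x_1)+O(z)$ and $W_2=w(x_1)+O(z)$, and both are $\Omega(\sigma^2)$. We also have $x_2=1-x_1-z$ and the identity
\[
\frac{x}{w(1-x)}=\frac{1-x+x^2}{x(1-x)}=\frac{1-x}{w(x)} .
\]
Together these give $x_1/W_1-x_2/W_2=O(z/\sigma^4)\to0$. Thus $(p_1-c_1)-(p_2-c_2)\to0$. But $p_1-p_2\to0$ and $c_1<c_2$, a contradiction.

\paragraph{Item 3.}
For each fixed $d<1$, we have $P(d)\to d$ and $D(P(d))\to1/n$. Hence $(p^\dagger-c_1)D(p^\dagger)\ge(1-c_1)/n-o(1)$. Since $D\le1/n$, it follows that $p^\dagger\ge1-o(1)$. The price vector of Theorem~\ref{thm:cartel} has surplus at most $\max\{0,1-p^\dagger\}+\sigma\log(n+1)\to0$. \qed

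\subsection{Proof of Proposition~\ref{prop:backfire}}

By Lemma~\ref{lem:logit}(2), each seller $i$ has a cost $d_i>c_i$ in $C$ with $U_i(d_i,c_{-i})>U_i(c)>0$. Suppose she deviates to an algorithm that is honest at $d_i$. Her rivals are compliant, so by soundness they have vanishing regret w.h.p.\ at some costs $d_{-i}\ge\cl\one=c_{-i}$. By Lemmas~\ref{lem:static} and~\ref{lem:logit}(1), she earns at least $U_i(d_i,c_{-i})-o(1)$. Her equilibrium payoff is at least this, up to $o(1)$. Take $\varepsilon=\min_i[U_i(d_i,c_{-i})-U_i(c)]$. \qed

\end{document}
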